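# MINTY'S THEOREM FOR EVERYWHERE DEFINED ACCRETIVE OPERATORS IN SMOOTH REFLEXIVE OR UNIFORMLY GATEAUX SMOOTH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $E$ be a real Banach space which either is smooth and reflexive or has a uniformly Gateaux differentiable norm. We show that every accretive operator defined on all of $E$ has exactly one maximal accretive extension, and that this extension is $m$-accretive. No continuity or boundedness is assumed. Thus, for every strongly accretive $T:E\to E$ and every $f$, the equation $Tx=f$ has exactly one solution in the sense of Minty. In the smooth reflexive case, every relatively compact Mann or Ishikawa sequence with $\alpha_n,\beta_n\to0$ and $\sum\alpha_n=\infty$ converges strongly to this solution. Without smoothness the extension theorem fails in dimension four.

2020 Mathematics Subject Classification: 47H06, 47H10, 47J25.

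Key words and phrases: strongly accretive mapping; maximal accretive operator; $m$-accretive operator; smooth Banach space; Mann and Ishikawa iterations.

## 1. Introduction

Let $E$ be a real Banach space. An operator is a set $A\subset E\times E$, and we write $Ax=\{w:(x,w)\in A\}$. It is everywhere defined if no $Ax$ is empty. It is accretive if

$$\|x-y\|\le\|x-y+t(u-v)\|$$

for all $(x,u),(y,v)\in A$ and $t>0$. An accretive operator is maximal if it has no proper accretive extension, and $m$-accretive if $A+\lambda I$ is onto for all $\lambda>0$. The latter property is what one needs to solve the evolution problem

$$u'+Au\ni0,\qquad u(0)=u_0$$

(see [4,6,16]). Minty [19] proved that the two properties are equivalent in Hilbert space. They are not equivalent in Banach spaces [5,7], not even in $\ell_p^2$ with $1<p<\infty$, $p\ne2$.

The space $E$ is smooth if $\lim_{t\to0}(\|x+th\|-\|x\|)/t$ exists for every unit vector $x$ and every $h$. Its norm is uniformly Gateaux differentiable if, for each $h$, this limit is uniform over the unit vectors $x$. In a smooth space the normalized duality map $J:E\to E^*$ is the Gateaux derivative of $q(x)=\frac12\|x\|^2$. It is homogeneous and norm-to-weak$^*$ continuous. By [16], accretivity is then the case $k=0$ of

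$$\langle u-v,J(x-y)\rangle\ge k\|x-y\|^2,\qquad (x,u),(y,v)\in A. \tag{1}$$

If (1) holds with $k>0$, then $A$ is called strongly accretive.

The iterative solution of strongly accretive equations rests on the following result of Martin [18] and Deimling [8], which holds in every Banach space.

THEOREM A. *If $T:E\to E$ is continuous and strongly accretive, then $Tx=f$ is solvable for every $f\in E$.*

Park and Jeong [20] set out to approximate the solution of $Tx=f$ for a strongly accretive map on a smooth space. Their theorem on the Mann process requires one of three conditions on $J$, each of which implies uniform smoothness. It also requires continuity of $T$, but only in order to apply Theorem A. This suggests asking whether smoothness and strong accretivity by themselves provide a point to approximate.

The equation $x+\operatorname{sgn}x=\frac12$ shows that such a point need not be a solution in the usual sense. Following Minty, we call $x^*$ a *generalized solution* of $Tx=f$ if

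$$\langle Ty-f,J(y-x^*)\rangle\ge0\quad\text{for all }y\in E. \tag{2}$$

When $E^*$ is uniformly convex, $J$ is uniformly continuous on bounded sets, and such questions are within reach of the classical methods of [4,12,16]. We claim no novelty in that case. For general spaces, the closest result we know is that of Bothe [3], which treats norm upper semicontinuous maps with compact convex values. Continuity properties of multivalued accretive operators were studied in [17,24].

In this paper we prove that every strongly accretive $T:E\to E$ has a unique generalized solution for every $f$, provided that

(a) the norm of $E$ is uniformly Gateaux differentiable, or

(b) $E$ is smooth and reflexive.

It follows that in these spaces Minty's theorem holds for everywhere defined operators. Class (a) involves no weak compactness, and every separable space has an equivalent norm of this kind [9]. In class (b) the map $J$ need not be norm continuous. In that class we also identify the maximal extension explicitly, show that $T$ is onto exactly when it is demicontinuous, and prove that relatively compact Mann and Ishikawa sequences converge to the generalized solution.

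An example shows that smoothness cannot be omitted. We do not know whether the main result holds in smooth spaces that belong to neither class.

## 2. Preliminaries

We write $B(x,r)$ for an open ball and $\phi'(x;h)$ for the right directional derivative of a convex function $\phi$. Let $\mathcal D$ be the class of nonnegative, continuous, convex, Gateaux differentiable functions on $E$. The following known results will be used.

[A] (Ekeland; see [2].) If $e$ is lower semicontinuous and bounded below on a nonempty closed set $K\subset E$, and $\varepsilon>0$, then some $x\in K$ satisfies $e(z)+\varepsilon\|z-x\|>e(x)$ for all $z\in K\setminus\{x\}$.

[B] (Borwein and Preiss [1], in the form of [2, Theorem 2.5.2].) If $K$ is also bounded and $\delta>0$, there are $y_i\in K$ such that $e+\delta\sum_{i\ge1}2^{-i}q(\cdot-y_i)$ attains its minimum on $K$.

[C] (Brøndsted and Rockafellar; see [21].) Let $\rho$ be continuous and convex, $g\in E^*$ and $a,b>0$. If $(\rho-g)(p)\le\inf(\rho-g)+ab$, there are $y$ and $g'\in\partial\rho(y)$ with $\|y-p\|\le a$ and $\|g'-g\|\le b$.

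[D] In a reflexive space, a series whose finite subsums are bounded converges unconditionally [10]. In a smooth reflexive space, $J$ is norm continuous at every point of a dense $G_\delta$ set [21].

[E] (van der Waerden; see [14].) If $(0,1]$ is divided into finitely many classes, then for every $N$ some class contains a nonconstant arithmetic progression of length $N$.

Let $E$ be smooth, let $C\subset E$ be convex, and let $T:C\to E$ be accretive. For $x\in C$ put

$$\widehat Tx=\{w\in E:\langle Ty-w,J(y-x)\rangle\ge0\text{ for all }y\in C\}.$$

This set is closed and convex, and it contains $Tx$. When $C=E$, condition (2) says that $f\in\widehat Tx^*$.

LEMMA 2.1. *If $T$ satisfies (1) with $k\ge0$, so does $\widehat T$. Every accretive extension of $T$ with domain $C$ is contained in $\widehat T$. For $\lambda\ge0$ and $g\in E$, the extension associated with $T+\lambda I-g$ is $\widehat T+\lambda I-g$.*

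PROOF. Let $u\in\widehat Tx$, $v\in\widehat Ty$, $h=x-y$ and $0<s<\frac12$. Then

$$\langle u-T(x-sh),Jh\rangle\ge0,\qquad\langle T(y+sh)-v,Jh\rangle\ge0,$$

$$\langle T(x-sh)-T(y+sh),Jh\rangle\ge k(1-2s)\|h\|^2.$$

Adding these and letting $s\to0$ gives (1). The second assertion is immediate from the definition.

Let $B$ be the extension associated with $T+\lambda I-g$. The second assertion gives $\widehat T+\lambda I-g\subset B$. By the first, $B-\lambda I+g$ is an accretive extension of $T$, which gives the reverse inclusion. □

The next lemma constructs a function that behaves like the distance to a solution, before any solution is known. Limits of squared distances are familiar from Reich [22] and Takahashi and Ueda [23], from whom we borrow the idea of (iii). There they are formed from resolvents, which are not available here, so we use a finite-dimensional separation argument instead. Consider the condition

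$$\inf_{(x,w)\in A}\phi'(x;w)\le0. \tag{3}$$

LEMMA 2.2. *Let $E$ be smooth, and let $A$ satisfy (1) with $k>0$ and have a nonempty closed domain $C$. Suppose (3) holds whenever $\phi$ is a finite convex combination of functions $q(\cdot-y)$, $y\in C$. Then there is a convex $1$-Lipschitz function $\rho:E\to[0,\infty)$ such that*

*(i) $\|y-z\|\le\rho(y)+\rho(z)$ for all $y,z$;*

*(ii) $(\frac12\rho^2)'(y;w)\ge k\rho(y)^2$ for all $(y,w)\in A$;*

*(iii) $\frac12\rho^2\in\mathcal D$ if the norm is uniformly Gateaux differentiable.*

*If $\inf_C\rho=0$, there is $x^*\in C$ such that $A\cup\{(x^*,0)\}$ is accretive. In particular, such a point exists if the norm is uniformly Gateaux differentiable and (3) holds for all $\phi\in\mathcal D$.*

PROOF. Fix $(y_0,w_0)\in A$. Let $\alpha=(Y,\varepsilon)$, where $Y\subset C$ is finite, $y_0\in Y$ and $0<\varepsilon\le1$. Consider the convex hull in $\mathbb R^Y$ of the vectors

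$$\big(\langle w,J(x-y)\rangle\big)_{y\in Y},\qquad(x,w)\in A.$$

It contains a vector all of whose coordinates are less than $\varepsilon$. Otherwise separation would give $c_y\ge0$ with $\sum c_y=1$ and $\sum c_y\langle w,J(x-y)\rangle\ge\varepsilon$ on $A$, contrary to (3). Thus there are finitely many $(x_i,w_i)\in A$ and weights $p_i\ge0$, $\sum p_i=1$, with

$$\sum_ip_i\langle w_i,J(x_i-y)\rangle<\varepsilon,\qquad y\in Y.$$

Put $\rho_\alpha(y)=(\sum_ip_i\|y-x_i\|^2)^{1/2}$. By Minkowski's inequality, $\rho_\alpha$ is convex and $1$-Lipschitz and satisfies (i). By (1),

$$(\tfrac12\rho_\alpha^2)'(y;w)=\sum_ip_i\langle w,J(y-x_i)\rangle\ge k\rho_\alpha(y)^2-\varepsilon \tag{4}$$

for $y\in Y$ and $w\in Ay$. In particular $k\rho_\alpha(y_0)^2\le1+\|w_0\|\rho_\alpha(y_0)$, so the functions $\rho_\alpha$ are pointwise bounded.

Let $\rho$ be the pointwise limit of a subnet, as $Y$ increases and $\varepsilon$ decreases to $0$. It is convex and $1$-Lipschitz and satisfies (i). By (4) and convexity,

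$$\tfrac12\rho(y+tw)^2\ge\tfrac12\rho(y)^2+tk\rho(y)^2$$

for $(y,w)\in A$ and $t>0$. This proves (ii).

For (iii), fix $h$ and put

$$\omega(t)=\sup_{\|u\|=1}\frac{\|u+th\|+\|u-th\|-2}{t}.$$

This function is nondecreasing, is at most $2\|h\|$, and tends to $0$ as $t\downarrow0$. Treating the cases $\|u\|\ge\sqrt t$ and $\|u\|<\sqrt t$ separately, we obtain

$$\frac{q(u+th)+q(u-th)-2q(u)}{t}\le\|u\|\,\omega(\sqrt t)+2\sqrt t\,\|h\|+t\|h\|^2 .$$

Average over $u=y-x_i$ and pass to the limit. The same estimate then holds for $\frac12\rho^2$ at $y$, with $\rho(y)$ in place of $\|u\|$. Letting $t\to0$ proves (iii).

If $\inf_C\rho=0$, a minimizing sequence in $C$ is Cauchy by (i). Its limit $x^*$ satisfies $\rho(x^*)=0$, and hence $\rho=\|\cdot-x^*\|$. Now (ii) gives $\langle w,J(y-x^*)\rangle\ge0$ for all $(y,w)\in A$. For the last assertion, (3) applied to $\frac12\rho^2$, together with (ii), gives $\inf_C\rho=0$. □

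The remaining lemmas concern reflexive spaces. The first is a local boundedness result of the type proved in [12]. Its use of series is in the spirit of Fonf's work on boundaries [13].

LEMMA 2.3. *Let $E$ be smooth and reflexive and let $T:E\to E$ be accretive. If $x_n\to x$ and $w_n\in\widehat Tx_n$, then $\{w_n\}$ is bounded. Hence $\widehat T$ is bounded on a neighborhood of each compact set.*

PROOF. Suppose not. After a translation and a passage to a subsequence, we may assume that $x=0$, $\|x_n\|\le2^{-n-2}$ and $\|w_n\|\ge4^n$ for $n\ge1$. For finite sets $P$ of positive integers put

$$G(P)=\Big\|\sum_{n\in P}t_nw_n\Big\|-\sum_{n\in P}2^{-n},$$

where the $t_n>0$ are chosen successively so that

$$\max_{P\subset\{1,\dots,n\}}G(P)=1-2^{-n}.$$

This is possible because the maximum is continuous in $t_n$, equals $1-2^{-n+1}$ at $t_n=0$, and tends to infinity with $t_n$.

All finite subsums of $\sum t_nw_n$ have norm at most $2$. In particular $t_n\le2\cdot4^{-n}$. By [D], $G$ extends continuously to the compact space of all sets of positive integers. Its maximum is $1$, and it is attained at a set $P$ which must be infinite.

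Let $y=\sum_{n\in P}t_nw_n$. For $n\in P$, the inequality $G(P\setminus\{n\})\le G(P)$ gives $\|y-t_nw_n\|\le\|y\|-2^{-n}$. With $u=y-x_n$ it follows that $\|u-t_nw_n\|\le\|u\|-2^{-n-1}$. Thus $u\neq0$ and

$$2^{-n-1}\|u\|\le t_n\langle w_n,Ju\rangle\le t_n\langle Ty,Ju\rangle\le2\cdot4^{-n}\|Ty\|\,\|u\|.$$

So $\|Ty\|\ge2^{n-2}$ for infinitely many $n$, which is absurd. □

We say that an operator $A$ has *property* (U) if, whenever $x_n\to x$ and $w_n\in Ax_n$, some subsequence of $\{w_n\}$ converges weakly to a point of $Ax$. For $\widehat T$ this cannot be read off from the definition, since in $\langle w_n,J(y-x_n)\rangle$ both factors may converge only weakly.

LEMMA 2.4. *Let $E$ be smooth and reflexive and let $T:E\to E$ be accretive. Then $\widehat T$ has property* (U), *and*

$$\widehat Tx=\bigcap_{r>0}\overline{\operatorname{co}}\;T(B(x,r)). \tag{5}$$

PROOF. By Lemma 2.3 and a translation, it suffices for (U) to consider $x_n\to0$ and $w_n\in\widehat Tx_n$ with $w_n\rightharpoonup w$. Fix $u\ne0$ and put $j=Ju$. We must show that $\langle Tu-w,j\rangle\ge0$.

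Choose $\eta,M>0$ such that $\|T\|\le M$ on the $\eta$-neighborhood of the segment $[0,u]$. For $0<s\le1$, let $a(s)$ be a weak cluster point of $\{T(su+x_n)\}$, and let $b(s)=T(su)$. Both have norm at most $M$. Accretivity along lines parallel to $u$ gives

$$\langle a(s),j\rangle\ge\langle w,j\rangle,\qquad\langle b(s),j\rangle\le\langle Tu,j\rangle. \tag{6}$$

By [D] and Baire's theorem there is $z$ with $\|z\|<\eta$ such that $J$ is norm continuous at $u+z/m$ for every integer $m\ge1$. Put $j_m^\pm=J(u\pm z/m)$. By reflexivity, $j_m^\pm\to j$ weakly. Given $\varepsilon>0$, Mazur's theorem in $E^*\times E^*$ yields convex weights $c_1,\dots,c_N$ such that

$$\Big\|\sum_{m=1}^Nc_mj_m^\pm-j\Big\|\le\varepsilon$$

for both signs.

Divide $(0,1]$ into finitely many classes, on each of which the $2N$ bounded functions $\langle a(\cdot),j_m^+\rangle$ and $\langle b(\cdot),j_m^-\rangle$ vary by at most $\varepsilon$. By [E] there are $s$ and $t\in(0,1)$ such that all the points $s+it$, $|i|\le N$, lie in one class. Put $p=su+tz$. Then $\|Tp\|\le M$, and

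$$p-(s-mt)u=mt(u+z/m),\qquad(s+mt)u-p=mt(u-z/m).$$

Apply accretivity to $p$ and $(s-mt)u+x_n$, and pass to the limit using the continuity of $J$ at $u+z/m$. Apply it also to $(s+mt)u$ and $p$. For $1\le m\le N$ we get

$$\langle Tp-a(s-mt),j_m^+\rangle\ge0,\qquad\langle b(s+mt)-Tp,j_m^-\rangle\ge0.$$

Replacing $s\pm mt$ by $s$ changes each left side by at most $\varepsilon$. Averaging with the weights $c_m$ therefore gives

$$\langle Tp-a(s),j\rangle\ge-(2M+1)\varepsilon,\qquad\langle b(s)-Tp,j\rangle\ge-(2M+1)\varepsilon.$$

By (6), $\langle Tu-w,j\rangle\ge-(4M+2)\varepsilon$. This proves (U).

To prove (5), let $g\in E^*$. By reflexivity $g=Ju$ for some $u$. Every $w\in\widehat Tx$ satisfies $\langle w,g\rangle\le\langle T(x+tu),g\rangle$ for $t>0$. Together with (U), this shows that

$$\sup_{w\in\widehat Tx}\langle w,g\rangle=\inf_{r>0}\;\sup_{y\in B(x,r)}\langle Ty,g\rangle .$$

Now (5) follows from the Hahn–Banach theorem. □

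In a smooth reflexive space, Lemma 2.2 gives no differentiability of $\rho$. The following lemma takes its place.

LEMMA 2.5. *Let $E$ be reflexive, and let $A$ be an everywhere defined operator with convex values and property* (U). *If $\rho$ is convex and $1$-Lipschitz and attains its minimum, then $\inf_{(x,w)\in A}\rho'(x;w)\le0$.*

PROOF. Suppose that $\rho'(x;w)\ge c>0$ on $A$, and let $x_0$ minimize $\rho$. There is a countable $\mathbb Q$-linear subspace $V\ni x_0$ which meets $Ay$ for each $y\in V$. By (U), its closure $Y$ meets $Ay$ for each $y\in Y$. Replacing $E$ by $Y$ and $A$ by $A\cap(Y\times Y)$, we may assume that $E$ is separable. Put

$$m(x)=\sup_{w\in Ax}\big(-\rho'(x;-w)\big)=\sup_{w\in Ax}\;\min_{g\in\partial\rho(x)}\langle w,g\rangle .$$

Then $m(x_0)\le0$.

*Step 1. For every $x$ there are $v\in Ax$ and $y_n\to x$ such that*

$$\limsup_nm(y_n)\le m(x),\qquad\liminf_n\operatorname{dist}(v,Ay_n)\ge c-m(x). \tag{7}$$

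The sets $Ax$ and $\partial\rho(x)$ are convex and weakly compact. By the minimax theorem [11], the pairing has a saddle point $(v,g)$ on their product, so that

$$\max_{w\in Ax}\langle w,g\rangle=\langle v,g\rangle=-\rho'(x;-v)=m(x).$$

The function $\rho-g$ is minimal at $x$, and its derivative there in the direction $-v$ is zero. Hence its value at $x-v/n$ exceeds its minimum by at most $\varepsilon_n^2/n$, where $0<\varepsilon_n\to0$. By [C] there are $y_n$ and $g_n\in\partial\rho(y_n)$ with

$$\|y_n-(x-v/n)\|\le\varepsilon_n/n,\qquad\|g_n-g\|\le\varepsilon_n.$$

Since $m(y_n)\le\sup_{w\in Ay_n}\langle w,g_n\rangle$, property (U) gives the first inequality in (7). Moreover,

$$\begin{aligned}\rho'(y_n;v)&\le n\big(\rho(y_n+v/n)-\rho(y_n)\big)\\&\le n\big(\rho(x)-\rho(x-v/n)\big)+2\varepsilon_n\le m(x)+2\varepsilon_n .\end{aligned}$$

So $c\le\rho'(y_n;w)\le m(x)+2\varepsilon_n+\|w-v\|$ for all $w\in Ay_n$. This gives the second inequality.

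*Step 2. We construct a point at which (7) is impossible.* By (U) and weak lower semicontinuity, for all $v\in E$, $t>0$ and $\theta\in\mathbb R$ the sets $\{y:\operatorname{dist}(v,Ay)\le c/4\}$ and

$$H(t,\theta)=\{y:\rho(y-tw)\le\rho(y)-t\theta\text{ for some }w\in Ay\}$$

are closed. If $m(y)<\theta$, then $y\notin H(t,\theta)$.

Let $\{v_i\}$ be dense in $E$. We choose open sets $U_i$ and numbers $\theta_i$ so that $W_i=\{y\in U_i:m(y)<\theta_i\}$ is nonempty. Start with $U_1=E$ and $\theta_1=c/2$.

Call stage $i$ *active* if some $y\in W_i$ has $\operatorname{dist}(v_i,Ay)>c/4$. In that case choose such a $y$, and otherwise choose any $y\in W_i$. Take $\theta_{i+1}$ with $m(y)<\theta_{i+1}<\theta_i$. Let $U_{i+1}$ be a ball about $y$, of radius at most $1/i$, whose closure lies in $U_i\setminus H(1/i,\theta_{i+1})$. At an active stage we require also that $\operatorname{dist}(v_i,Az)>c/4$ for all $z\in U_{i+1}$.

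The sets $U_i$ have a common point $x$. For $w\in Ax$ we have $i\big(\rho(x)-\rho(x-w/i)\big)<\theta_{i+1}$ for all $i$. As the $\theta_i$ decrease strictly, $m(x)<\theta_i$ for every $i$. In particular $c-m(x)>c/2$.

Take $v$ and $y_n$ from Step 1, and choose $i$ with $\|v-v_i\|<c/4$. By (7), for large $n$ we have $y_n\in W_i$ and $\operatorname{dist}(v_i,Ay_n)>c/4$. So stage $i$ was active, and $\operatorname{dist}(v_i,Ax)>c/4$. This contradicts $v\in Ax$. □

## 3. Existence theorems for $Tx=f$ with $T$ strongly accretive

We now prove the existence of generalized solutions in each of the two classes of spaces. Uniqueness holds in every smooth space, because $\widehat T$ is strongly accretive by Lemma 2.1.

THEOREM 3.1. *Let $E$ be a Banach space with a uniformly Gateaux differentiable norm, and let $T:E\to E$ be strongly accretive. Then for each $f\in E$ the equation $Tx=f$ has exactly one generalized solution.*

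PROOF. Let $k>0$ be the constant in (1). Call a point $x$ *regular* if, for every $g\in E$, the operator $\widehat T+\lambda(I-x)-g$ has a zero for all sufficiently large $\lambda$.

*Step 1.* Let $B=\widehat T+\lambda_0I-g_0$ with $\lambda_0\ge0$ and $g_0\in E$. For $y\in E$, let $e(y)$ be the least $M\ge0$ such that

$$\langle w,J(x-y)\rangle\ge k\|x-y\|^2-M\|x-y\|\quad\text{for all }(x,w)\in B. \tag{8}$$

By (1), $e(y)\le\|v\|$ for every $v\in By$. Since $J$ is norm-to-weak$^*$ continuous, $e$ is lower semicontinuous. We claim:

(∗) *If $B$ has no zero, and $\Phi\in\mathcal D$ satisfies $\Phi'(x;w)\ge0$ on $B$, then each set $\{\Phi\le\Phi(p)\}$ contains an irregular point.*

Apply [A] to $e$ on this set, with $\varepsilon=k$, and let $x$ be the resulting point. Suppose that $x$ is regular. Then $B+\lambda(I-x)$ has a zero for some $\lambda>0$. That is, there is $(z,w)\in B$ with $w=\lambda(x-z)$. Here $z\ne x$, because $B$ has no zero. Convexity gives

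$$\Phi(x)\ge\Phi(z)+\lambda^{-1}\Phi'(z;w)\ge\Phi(z),$$

so $z$ belongs to the set. Since $\langle w,J(z-x)\rangle=-\|w\|\,\|z-x\|$, the definition of $e(x)$ gives

$$e(x)\ge\|w\|+k\|z-x\|\ge e(z)+k\|z-x\|.$$

This contradicts the choice of $x$ and proves (∗).

By (∗) with $B=\widehat T-f$ and $\Phi=0$, it is enough to show that every point is regular.

*Step 2.* Suppose that the closure $F$ of the set of irregular points is nonempty. By Baire's theorem there are a number $M$ and a ball $U=B(x_0,r)$, centered at an irregular point, such that $\{x\in F\cap U:\|Tx\|\le M\}$ is dense in $F\cap U$. Fix $g\in E$ and $\lambda>2\|Tx_0-g\|/r$, and put

$$B=\widehat T+\lambda(I-x_0)-g.$$

We show that $B$ satisfies (3) for all $\phi\in\mathcal D$. Suppose instead that $\phi\in\mathcal D$ and $\phi'(x;w)\ge c>0$ on $B$. Then $B$ has no zero.

By lower semicontinuity, $e\le M_1:=M+\lambda r+\|g\|$ on $F\cap U$. Hence (8) gives

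$$\langle w,J(x-y)\rangle\ge-\frac{M_1^2}{4k},\qquad(x,w)\in B,\ y\in F\cap U. \tag{9}$$

If $(x,w)\in B$ and $\|x-x_0\|\ge r/2$, then

$$\langle w,J(x-x_0)\rangle\ge\lambda\|x-x_0\|^2-\|Tx_0-g\|\,\|x-x_0\|\ge0.$$

Therefore, for $N>0$, the function

$$\phi_1(x)=\phi(x)+N\big(\max\{\|x-x_0\|-r/2,\,0\}\big)^2$$

belongs to $\mathcal D$ and satisfies $\phi_1'(x;w)\ge c$ on $B$. Choose $N$ with $Nr^2/4>\phi(x_0)+1$. Then the closed set

$$K=\{x\in F:\phi_1(x)\le\phi(x_0)+1\}$$

contains $x_0$ and lies in $U$.

Choose $\delta>0$ with $\delta r^2\le1$ and $\delta M_1^2<4kc$. By [B] there are $y_i\in K$ such that

$$\Phi=\phi_1+\delta\sum_{i\ge1}2^{-i}q(\cdot-y_i)$$

attains its minimum over $K$ at some $y$. The $y_i$ are bounded, so $\Phi\in\mathcal D$ and the series can be differentiated term by term. By (9),

$$\Phi'(x;w)>0\quad\text{for all }(x,w)\in B. \tag{10}$$

Also $\Phi(y)\le\Phi(x_0)\le\phi(x_0)+1$.

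If $\Phi(p)<\Phi(y)$ for some $p\in E$, then (∗) gives $z\in F$ with $\Phi(z)<\Phi(y)$. Such a $z$ lies in $K$, which is impossible. Hence $y$ minimizes $\Phi$ on all of $E$, and $\Phi'(y;\cdot)=0$. Since $By\ne\emptyset$, this contradicts (10).

*Step 3.* By Lemma 2.2 there is $x^*$ such that $B\cup\{(x^*,0)\}$ is accretive. By Lemma 2.1, $B$ is maximal, so $0\in Bx^*$. This holds for every $g$ and every $\lambda>2\|Tx_0-g\|/r$. Thus $x_0$ is regular, contrary to its choice. □

THEOREM 3.2. *Let $E$ be a smooth reflexive Banach space, and let $T:E\to E$ be strongly accretive. Then for each $f\in E$ the equation $Tx=f$ has exactly one generalized solution. It is the only point $x^*$ such that*

$$f\in\overline{\operatorname{co}}\;T(B(x^*,r))\quad\text{for all }r>0.$$

PROOF. Let $A=\widehat T-f$. A convex combination of functions $q(\cdot-y)$ attains its minimum on $E$, and its derivative vanishes there. So Lemma 2.2 applies and gives a function $\rho$. By (i) of that lemma, $\rho$ has bounded sublevel sets, and hence it attains its minimum.

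If $\min\rho>0$, then (ii) gives $\rho'(y;w)\ge k\min\rho>0$ on $A$. This contradicts Lemmas 2.4 and 2.5. Hence $\min\rho=0$, and Lemma 2.2 yields a point satisfying (2). The last assertion follows from (5). □

COROLLARY 3.3. *Let $E$ be smooth and reflexive, or have a uniformly Gateaux differentiable norm. Every everywhere defined accretive operator on $E$ has exactly one maximal accretive extension, and this extension is $m$-accretive. In particular, an everywhere defined operator is maximal accretive if and only if it is $m$-accretive.*

PROOF. Let $T$ be a single-valued selection of the given operator. By Lemma 2.1, $\widehat T$ is its only maximal accretive extension. For $\lambda>0$, the same lemma and Theorem 3.1 or 3.2, applied to $T+\lambda I$, show that $\widehat T+\lambda I$ is onto. Conversely, an $m$-accretive operator is always maximal. □

The right side of (5) is the Krasovskii regularization of $T$, used for differential equations with discontinuous right-hand sides [15]. In a reflexive space, the evolution problem for an $m$-accretive operator has a unique Lipschitz solution for each initial value in its domain [6]. Consequently, *for every accretive map $T:E\to E$ on a smooth reflexive space, the problem $u'+Tu=0$, $u(0)=u_0$, has a unique Krasovskii solution on $[0,\infty)$.*

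In these spaces we can also say exactly how much continuity Theorem A needs. Recall that demicontinuous means norm-to-weak continuous.

COROLLARY 3.4. *Let $E$ be smooth and reflexive, and let $T:E\to E$ be strongly accretive. The following are equivalent:*

*(i) $T$ is onto;*

*(ii) $T$ is demicontinuous;*

*(iii) $t\mapsto\langle T(x+tu),Ju\rangle$ is continuous for all $x,u\in E$.*

PROOF. Assume (i) and let $w\in\widehat Tx$. Then $w=Ty$ for some $y$, and $y=x$ by uniqueness. Thus $\widehat T=T$, and (U) gives (ii). Clearly (ii) implies (iii).

Assume (iii) and let $w\in\widehat Tx$. Testing with $x+tu$ and letting $t\downarrow0$ gives $\langle Tx-w,Ju\rangle\ge0$ for all $u$. The choice $u=w-Tx$ shows that $w=Tx$. So $\widehat T=T$, and Theorem 3.2 gives (i). □

EXAMPLE 3.5. *There is a bounded, everywhere defined accretive map on a four-dimensional normed space which has no $m$-accretive extension.*

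Give $\mathbb R^2\times\mathbb R^2$ the norm $\|(y,z)\|=\|y\|_1+|z|$, where $|\cdot|$ is Euclidean. Let $a_1=(1,0)$, $a_2=(-1,0)$ and $a_3=(0,1)$. Let $b_1,b_2,b_3$ be the vertices of an equilateral triangle of side $2$ centered at $0$. Then

$$\|a_i-a_j\|_1=|b_i-b_j|,\qquad\|a_i\|_1=1,\qquad|b_i|=2/\sqrt3.$$

Divide $\mathbb R^2$ into three dense sets $Z_1,Z_2,Z_3$. With the sign taken coordinatewise, define

$$Q(y,z)=(3\operatorname{sgn}y,\,0)\ \text{ if }y\ne0,\qquad Q(0,z)=(a_i,b_i)\ \text{ if }z\in Z_i.$$

To check accretivity, add $t\big(Q(y,z)-Q(y',z')\big)$ to $(y-y',z-z')$. If $y$ and $y'$ are both nonzero, the norm of the first component does not decrease and the second component is unchanged. If exactly one of them is zero, the first norm increases by at least $2t$, while the second decreases by at most $2t/\sqrt3$. If both are zero, the first increases by $t\|a_i-a_j\|_1$, while the second decreases by at most $t|b_i-b_j|$.

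An $m$-accretive extension would contain a pair $(x,-x)$, say with $x=(y,z)$. Accretivity with $t=1$ gives $\|x-x'\|\le\|x'+Qx'\|$ for all $x'$. Take $x'=(0,z')$ and let $z'\to-b_i$ within $Z_i$. We get $|z+b_i|\le1$ for $i=1,2,3$. This is impossible, since $\frac13\sum_i|z+b_i|^2=|z|^2+\frac43$.

## 4. Strong convergence theorem for the generalized solution

The generalized solution is the point which the iterations of [20] approach whenever they remain in a compact set. The Mann process is the case $\beta_n=0$ of the next theorem.

THEOREM 4.1. *Let $E$ be smooth and reflexive, let $T:E\to E$ be strongly accretive, and let $f\in E$. Put $Sx=f-Tx+x$. Let $\alpha_n\in(0,1]$ and $\beta_n\in[0,1]$ satisfy*

*(i) $\alpha_n\to0$ and $\beta_n\to0$;*

*(ii) $\sum_n\alpha_n=\infty$.*

*Given $x_0\in E$, define*

$$y_n=(1-\beta_n)x_n+\beta_nSx_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nSy_n.$$

*Then $\{x_n\}$ converges strongly to the generalized solution $x^*$ of $Tx=f$ if and only if it is relatively compact.*

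PROOF. Only sufficiency needs proof. By Lemma 2.3, $T$ is bounded near the closure of $\{x_n\}$. Hence $y_n-x_n\to0$ and $\{Ty_n\}$ is bounded. Also

$$\frac{x_{n+1}-x_n}{\alpha_n}=f-Ty_n+(y_n-x_n). \tag{11}$$

Put $\tau_n=\sum_{i<n}\alpha_i$, and let $\xi$ be the piecewise affine path with $\xi(\tau_n)=x_n$. It is Lipschitz and has relatively compact range.

Suppose $x_{n_i}\to z$. By the Arzelà–Ascoli theorem we may assume that $\xi(\tau_{n_i}+\cdot)$ converges locally uniformly to a bounded Lipschitz path $u:\mathbb R\to E$ with $u(0)=z$.

Fix $t\in\mathbb R$ and $r>0$. If $h>0$ is small, then for large $i$ all the points $y_n$ used during the time interval $\tau_{n_i}+[t,t+h]$ lie in $B(u(t),r)$. So (11) gives

$$f-\frac{u(t+h)-u(t)}{h}\in\overline{\operatorname{co}}\;T(B(u(t),r)).$$

Since $E$ is reflexive, $u$ is differentiable almost everywhere. At such points $f-u'(t)\in\widehat Tu(t)$ by (5). As $f\in\widehat Tx^*$, inequality (1) gives

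$$\frac{d}{dt}\|u(t)-x^*\|^2\le-2k\|u(t)-x^*\|^2\quad\text{a.e.}$$

Thus $\|z-x^*\|\le e^{-kt}\|u(-t)-x^*\|$ for all $t>0$, and $z=x^*$. Hence $x^*$ is the only cluster point of $\{x_n\}$. □

## 5. Existence theorem for strongly pseudocontractive mappings

We end with a counterpart of Theorem 3.1 on convex sets. A map $S:C\to C$ is strongly pseudocontractive if $I-S$ is strongly accretive. For closed convex $C$ and continuous $S$, a fixed point exists by Deimling's theorem [8]. The following result needs no continuity.

THEOREM 5.1. *Let $E$ be a Banach space with a uniformly Gateaux differentiable norm, let $C\subset E$ be nonempty, bounded, closed and convex, and let $S:C\to C$ be strongly pseudocontractive. Then there is exactly one $x^*\in C$ such that*

$$\langle y-Sy,J(y-x^*)\rangle\ge0\quad\text{for all }y\in C. \tag{12}$$

*No other point can be fixed by $S$. If the restriction of $S$ to the segment $[x^*,Sx^*]$ is weakly continuous at $x^*$, then $Sx^*=x^*$.*

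PROOF. Let $\phi\in\mathcal D$ and $\varepsilon>0$, and let $x$ be the point given by [A] for $\phi$ on $C$. The segment $[x,Sx]$ lies in $C$, so

$$\phi'(x;x-Sx)=-\phi'(x;Sx-x)\le\varepsilon\|Sx-x\|\le\varepsilon\operatorname{diam}C.$$

Thus $I-S$ satisfies (3) for all $\phi\in\mathcal D$, and Lemma 2.2 gives a point satisfying (12). It is unique by Lemma 2.1, and every fixed point of $S$ satisfies (12).

Finally, put $h=Sx^*-x^*$ and take $y=x^*+th$ in (12). Under the stated continuity, dividing by $t$ and letting $t\downarrow0$ gives $-\|h\|^2\ge0$. □
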